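\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\allowdisplaybreaks[4]
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Sharp Threshold for Global Stabilization of a First-Order PIDE with Spatially-Varying State Delay by Filtered Neural Operator Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a transport PIDE with recirculation gain $c(s)$ and spatially-varying delay $\tau(s)$, Qi, Hu, Zhang and Krstic state that a neural operator approximation of the backstepping law is semiglobally practically stabilizing. We show that the attainable stability is governed by $\rho_a(\tau)=\int_{\{\tau'=1\}}|c(s)|\e^{a(1-s+\tau(s))}ds$. For Lipschitz coefficients and any $C^1$-compact family of positive delays with $\rho_a<1$, one neural operator, linear in finitely many point samples of the state and followed by a first-order filter, gives global exponential stability at the rate $a>0$. There is no residual error, and no monotonicity of $s-\tau(s)$ is needed. On $C^2$-bounded families, accuracy $\epsilon$ takes $\mathcal O(\epsilon^{-3}\ln(1/\epsilon))$ weights. Conversely, if $\rho_a(\tau)>1$, an arbitrarily small perturbation of $\tau$ puts the rate $a$ out of reach of all Lipschitz controllers with finite-dimensional memory and finitely many point sensors at rational positions, even if they know the delay. In particular, the practical stability statement fails for some delays that it admits.
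\end{abstract}

\begin{IEEEkeywords}
Hyperbolic PIDE, spatially-varying delay, neural operator, PDE backstepping, global exponential stability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} plant studied here is the partial integro-differential equation (PIDE)
\begin{align}
\partial_t x(s,t)&=-\partial_s x(s,t)+\int_s^1 f(s,q)x(q,t)dq+c(s)x(1,t-\tau(s)),\label{eq:plant}\\
x(0,t)&=U(t),\label{eq:bc}
\end{align}
for $s\in(0,1)$ and $t>0$. Zhang and Qi \cite{ZQ} stabilized it by backstepping. Qi, Hu, Zhang and Krstic \cite{QHZK} replaced the whole feedback law by a DeepONet \cite{Lu} that reads grid values of $\tau$, of $x$, and of the state $u$ of the delay line. Their delay class $\mathcal D$ consists of the positive $C^2$ functions with $\tau'(s)<1$ wherever $\tau(s)<s$. Their main result \cite[Th.~2]{QHZK} states that a network of accuracy $\epsilon$ steers a ball of initial states to a residual set of radius $\mathcal O(\epsilon)$. Their size bound for the branch network is $\mathcal O(\epsilon^{-2/\epsilon})$.

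We strengthen this result and determine how far it can be strengthened. A signal that leaves the outlet and re-enters at $s$ is back at the outlet after the time
\begin{equation}
h(s)=1-s+\tau(s).
\end{equation}
Where $h'\ne0$, recirculation spreads a short pulse out. On the \emph{resonant set} $Z(\tau)=\{s\in[0,1]:\tau'(s)=1\}$ it need not do so. Define
\begin{equation}\label{eq:rho}
\rho_a(\tau)=\int_{Z(\tau)}|c(s)|\e^{ah(s)}ds,\qquad a\in\R .
\end{equation}
Let $a^*(\tau)$ be the unique root of $\rho_a(\tau)=1$, with $a^*(\tau)=+\infty$ if $\rho_0(\tau)=0$.

First, we prove global exponential stability at any rate $a>0$ that lies below $a^*$ on a $C^1$-compact family of positive delays (Theorem~\ref{th:stab}). A single neural operator (NO) serves the whole family and tolerates small time-varying noise in the delay samples. The function $s-\tau(s)$ may change direction any number of times. Every rate is attainable if the resonant sets have measure zero. The controller differs from that of \cite{QHZK} in two ways: the network is linear in the state samples, and its output passes through a scalar filter. Because $u$ is sampled at points, we measure it in $L^2$ along each delay line, uniformly in $s$.

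Second, we construct such an operator with $\mathcal O(\epsilon^{-3}\ln(1/\epsilon))$ weights when the family is bounded in $C^2$ (Theorem~\ref{th:approx}).

Third, we prove that the threshold $a^*$ is exact for neighborhoods of delays (Theorem~\ref{th:conv} and Corollary~\ref{cor}). The converse covers nonlinear, time-varying Lipschitz controllers with finite-dimensional memory and finitely many point sensors, taken from a countable set fixed beforehand. It yields a delay in $\mathcal D$ for which all such controllers have unbounded trajectories. Thus \cite[Th.~2]{QHZK} needs a further hypothesis (Section~\ref{sec:ex}).

Several ingredients come from earlier work. Bhan, Shi and Krstic \cite{BSK} observed that learning a gain produces a multiplicative error, and hence global stability, whereas learning the entire law produces an additive one. Gain learning is developed further in \cite{VK} and, for a constant recirculation delay, in \cite{QZK}. These results integrate the learned gain against the state exactly. Recent approximations of entire laws treat nonlinear hyperbolic \cite{K26} and parabolic \cite{ZQJ} plants, and constant input and state delays are compensated in \cite{Zhong}. A constant delay has no resonant points. Operator networks with a linear branch appear in \cite{JML}.

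Filtering a quadrature to make it safe is due to Mondi\'e and Michiels \cite{MM}; for hyperbolic systems see \cite{ABD,MBA}. Auriol et al.\ \cite{AAMD} leave part of a boundary reflection uncancelled to gain robustness, and we do the same with the resonant part of the recirculation. The condition $\rho_0<1$ is an analogue of the Hale--Silkowski criterion \cite{HVL}, whose extension to distributed delays is studied in \cite{CGM}. The closest impossibility results \cite{LRW,AAMD} concern linear time-invariant loops with an added small delay. Our converse is proved in the time domain. It uses the expansion of a difference equation over sums of its delays, as in \cite{CMS}, and identifies a part of that expansion which the feedback cannot reach.

Section~\ref{sec:design} gives the nominal design and Section~\ref{sec:approx} approximates it. Section~\ref{sec:stab} proves stability and Section~\ref{sec:conv} proves the converse. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

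\textbf{Notation:} We write $y(t)=x(1,t)$, $v_+=\max\{v,0\}$, $\bar c=\|c\|_\infty$ and $\bar f=\|f\|_\infty$. For a signal $v$ on an interval $I$ and a state $X=(x,u)$, with $u$ Borel on $[0,1]^2$,
\begin{equation*}
\|v\|_{a,I}=\|\e^{at}v\|_{L^2(I)},\qquad
\|X\|=\|x\|_{L^2(0,1)}+\sup_{s\in[0,1]}\|u(s,\cdot)\|_{L^2(0,1)} .
\end{equation*}
The interval is omitted when $I=\R$. The constants $C$ and $M$ may change from line to line.

\section{Partial Backstepping for Spatially-Varying State Delays}\label{sec:design}

\begin{assump}\label{as:cf}
The function $c$ is Lipschitz on $[0,1]$, and $f$ is Lipschitz on $\{0\le s\le q\le1\}$.
\end{assump}

\begin{assump}\label{as:tau}
The delay belongs to a compact set $\cC\subset C^1[0,1]$ of positive functions.
\end{assump}

Assumption~\ref{as:cf} is in force throughout. We fix bounds $0<\underline\tau\le\tau\le\bar\tau$ on $\cC$ and a common modulus of continuity $\omega$ of the derivatives $\tau'$.

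As in \cite{ZQ,QHZK}, the delayed term in \eqref{eq:plant} is written $c(s)u(s,0,t)$, where $\tau(s)\partial_tu=\partial_ru$ and $u(s,1,t)=y(t)$. The initial state is $X_0=(x_0,u_0)$, and zero history means $u_0=0$. Solutions are understood along characteristics. With $\zeta(t)=U(t)$ for $t>0$ and $\zeta(-s)=x_0(s)$,
\begin{align}
x(s,t)&=\zeta(t-s)+\int_{(s-t)_+}^sF(q,t-s+q)dq,\label{eq:x}\\
F(s,t)&=\int_s^1f(s,q)x(q,t)dq+c(s)u(s,0,t),\label{eq:F}\\
u(s,r,t)&=\begin{cases}u_0(s,r+t/\tau(s)),&t<(1-r)\tau(s),\\ y(t-(1-r)\tau(s)),&t\ge(1-r)\tau(s).\end{cases}\label{eq:u}
\end{align}
If $U$ and $F$ are locally square integrable, then $t\mapsto x(\cdot,t)$ is continuous into $L^2$ and $s\mapsto x(s,\cdot)$ is continuous into $L^2_{\rm loc}$. Point values are therefore well defined as signals in time.

\begin{definition}\label{def:sampled}
A \emph{sampled controller} is a system
\begin{equation}\label{eq:sampled}
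U=\Phi_0(t,\xi,Y,X),\qquad \dot\xi=\Phi_1(t,\xi,Y,X)+d(t).
\end{equation}
Here $\xi$ is finite-dimensional or absent, and $d$ is a disturbance. The vector $Y(t)$ lists finitely many values $x(s,t)$, $s>0$, and $u(s,r,t)$ at fixed sensor positions. The maps $\Phi_i$ are measurable in $t$, bounded at $(\xi,Y,X)=0$, and globally Lipschitz in $(\xi,Y,X)$ uniformly in $t$, with $X$ measured in $L^2(0,1)\times L^2((0,1)^2)$.
\end{definition}

The value $x(0,t)$ is not listed because it is the control itself. A DeepONet with Lipschitz activations that acts on $Y$ and on samples of $\tau$ is a sampled controller.

\begin{lemma}\label{lem:wp}
For $\tau\in\cC$, $\|X_0\|<\infty$ and $d\in L^2_{\rm loc}$, the loop \eqref{eq:x}--\eqref{eq:sampled} has a unique global solution. The difference of two solutions, marked by a tilde, satisfies
\begin{equation}\label{eq:wp}
\sup_{t\le T}\big(\|\tilde X(t)\|+|\tilde\xi(t)|\big)+\sup_s\|\tilde x(s,\cdot)\|_{L^2(0,T)}+\|\tilde F\|_{L^2((0,1)\times(0,T))}
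\le M_T\big(\|\tilde X_0\|+|\tilde\xi_0|+\|\tilde d\|_{L^2(0,T)}\big).
\end{equation}
The constant $M_T$ depends only on $T,\bar c,\bar f,\underline\tau,\bar\tau$, the sensors, and the Lipschitz constants of $\Phi_0,\Phi_1$.
\end{lemma}

The lemmas of this section are proved in Appendix~\ref{app:A}.

We cancel the integral term and only the nonresonant part of the recirculation. A \emph{cutoff} is either $\chi\equiv1$ or one of the functions
\begin{equation}
\chi_\kappa(v)=\min\{1,(|v-1|/\kappa-1)_+\},\qquad\kappa>0.
\end{equation}
Put $c_1=c\,\chi(\tau')$ and $c_2=c-c_1$. By \eqref{eq:x} at $s=1$, every solution satisfies, for almost all $t\ge\bar\tau$,
\begin{align}
y(t+1)&=U(t)-W(t)+\int_0^1c_2(s)y(t+1-h(s))ds,\label{eq:target}\\
W(t)&:=-\int_0^1\Big[\int_s^1f(s,q)x(q,t+s)dq+c_1(s)y(t+s-\tau(s))\Big]ds.\label{eq:W}
\end{align}
The nominal control is $U=W$, and the target system is the difference equation that then remains in \eqref{eq:target}. The next lemma selects a cutoff for which the target decays and the nominal control has little high-frequency content.

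\begin{lemma}\label{lem:cut}
Let $a>0$ and $\rho_a(\tau)<1$ for all $\tau\in\cC$. There is a cutoff such that
\begin{equation}\label{eq:gain}
\bar\rho:=\sup_{\tau\in\cC}\int_0^1|c_2(s)|\e^{ah(s)}ds<1,
\end{equation}
and such that $Q_\tau(\lambda):=\int_0^1c_1(s)\e^{-\lambda h(s)}ds$ tends to zero, uniformly on $\cC$, as $|\lambda|\to\infty$ with $\operatorname{Re}\lambda=-a$. If $\rho_0=0$ on $\cC$, one may take $\chi\equiv1$.
\end{lemma}

Although \eqref{eq:W} contains future values, they can be predicted from the present state. Let $\cX$ be the space of Lipschitz states $X=(x,u)$ with $u(\cdot,1)\equiv x(1)$. Its norm $\|X\|_\cX$ is the largest of the sup norms and Lipschitz constants of $x$ and $u$. For $X\in\cX$ and $0\le\theta\le s\le1$, consider
\begin{align}
p(s,\theta)&=x(s-\theta)+\int_0^\theta G(s-\theta+\sigma,\sigma)d\sigma,\label{eq:p}\\
G(s,\theta)&=\int_s^1f(s,q)p(q,\theta)dq+c(s)b(s,\theta),\\
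b(s,\theta)&=u\big(s,\min\{\theta/\tau(s),1\}\big)+p\big(1,(\theta-\tau(s))_+\big)-x(1).\label{eq:b}
\end{align}
Thus $b(s,\theta)$ equals $u(s,\theta/\tau(s))$ for $\theta\le\tau(s)$ and $p(1,\theta-\tau(s))$ otherwise.

\begin{lemma}\label{lem:pred}
Equations \eqref{eq:p}--\eqref{eq:b} have a unique bounded Borel solution. Uniformly on $\cC$, the functions $p,G,b$ are bounded by $C\|X\|_\infty$ and have Lipschitz constants at most $C\|X\|_\cX$.
\end{lemma}

\begin{definition}
The control operator $\cU:\cC\times\cX\to\R$ associated with a cutoff is
\begin{equation}\label{eq:cU}
\cU(\tau,X)=-\int_0^1\Big[\int_s^1f(s,q)p(q,s)dq+c_1(s)b(s,s)\Big]ds .
\end{equation}
\end{definition}

This operator is linear in $X$ and involves no inverse of $s-\tau(s)$. For $\chi\equiv1$ it is the feedback that enforces $y(t+1)=0$. The backstepping law of \cite{ZQ,QHZK} is characterized by the same property, since its target state satisfies $z(0,t)=y(t+1)$.

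\section{Approximation of the Control Operator}\label{sec:approx}

Let $s_i=i/m$ for $0\le i\le m$, and let $\bm\tau$ be a finite vector of samples of $\tau$.

\begin{definition}
A \emph{state-linear NO} is a map
\begin{equation}\label{eq:NO}
\hat\cU(\bm\tau,X)=\sum_{i=0}^mg_i(\bm\tau)x(s_i)+\sum_{i,j=0}^mg_{ij}(\bm\tau)u(s_i,s_j)
\end{equation}
with a Lipschitz branch map $\bm\tau\mapsto(g_i,g_{ij})$. It has \emph{accuracy} $\epsilon$ if $|\hat\cU(\bm\tau,X)-\cU(\tau,X)|\le\epsilon$ whenever $\tau\in\cC$ and $\|X\|_\cX\le1$.
\end{definition}

Accuracy is thus required on a compact set only. We count the weights of ReLU networks as in \cite{Yar}, where connections may skip layers. We use \cite[Prop.~3]{Yar}: for fixed $B$ and $0<\delta<1/2$, some ReLU network with $\mathcal O(\ln(1/\delta))$ weights computes the product of two numbers in $[-B,B]$ with error at most $\delta$.

\begin{theorem}[Approximation with polynomial size]\label{th:approx}
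Let Assumptions~\ref{as:cf} and~\ref{as:tau} hold and fix a cutoff. There is $C$ such that, for all large $m$, some state-linear NO with $\bm\tau=(\tau(s_i))_{i=0}^m$ has accuracy $C(1/m+\omega(1/m))$, and its branch map is a ReLU network with at most $Cm^3\ln m$ weights. If the functions $\tau'$ are uniformly Lipschitz, accuracy $\epsilon$ therefore takes $\mathcal O(\epsilon^{-3}\ln(1/\epsilon))$ weights.
\end{theorem}

\begin{IEEEproof}
Let $\|X\|_\cX\le1$, $\tau_i=\tau(s_i)$ and $\Lambda(v)=(1-|v|)_+$. We discretize \eqref{eq:p}--\eqref{eq:cU} along characteristics. Start from $P_{i,0}=x(s_i)$ and $S_0=0$, and set, for $0\le n\le i<m$,
\begin{align*}
I_{i,n}&=\frac1m\sum_{l=i}^{m-1}f(s_i,s_l)P_{l,n},\\
B_{i,n}&=\sum_{j=0}^m\Lambda\big(\min\{n/\tau_i,m\}-j\big)u(s_i,s_j)+\sum_{j=0}^n\Lambda\big((n-m\tau_i)_+-j\big)P_{m,j}-P_{m,0},\\
P_{i+1,n+1}&=P_{i,n}+\frac1m\big(I_{i,n}+c(s_i)B_{i,n}\big),\\
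S_{n+1}&=S_n-\frac1m\big(I_{n,n}+c(s_n)\chi(m\tau_{n+1}-m\tau_n)B_{n,n}\big).
\end{align*}
The two sums in $B_{i,n}$ are linear interpolations, so each is a convex combination. Let the vector $V_n$ collect the samples of $u$, the numbers $P_{i,n}$ with $i\ge n$, the numbers $P_{m,j}$ with $j<n$, and $S_n$. Then
\begin{equation}\label{eq:An}
V_{n+1}=A_n(\bm\tau)V_n,\qquad\|A_n\|_{\infty\to\infty}\le1+(\bar f+3\bar c)/m .
\end{equation}
At most $m+1$ rows of $A_n$ do more than copy an entry, and each of these has $\mathcal O(m)$ entries that can be nonzero. Hence $A_n$ is supported on a fixed set of $\mathcal O(m^2)$ positions.

Replace $P_{i,n}$ by $p(s_i,s_n)$, and $S_n$ by the part of \eqref{eq:cU} over $0\le s\le s_n$. By Lemma~\ref{lem:pred} and the mean value theorem, these values satisfy \eqref{eq:An} up to an error of $Cm^{-1}(1/m+\omega(1/m))$. All products of consecutive $A_n$ have norm at most $\e^{\bar f+3\bar c}$, so
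\begin{equation}
|S_m-\cU(\tau,X)|\le C(1/m+\omega(1/m)).
\end{equation}
Now $S_m=\ell_0V_0$, where the row vector $\ell_m$ selects $S_m$ and $\ell_n=\ell_{n+1}A_n$. We have $\|\ell_n\|_1\le\e^{\bar f+3\bar c}$. It remains to compute $\ell_0$ by a network, with error $\mathcal O(1/m)$ in the $1$-norm.

Piecewise linear interpolation on $[\underline\tau,\bar\tau]$ with $m^2$ nodes gives each $1/\tau_i$ with error $\mathcal O(m^{-4})$, at a total cost of $\mathcal O(m^3)$ weights. The functions $\Lambda$, $\chi$, $\min$ and $(\cdot)_+$ are represented exactly by networks of fixed size. The interpolation weights are therefore obtained with error $\mathcal O(m^{-3})$, and they enter $A_n$ with a factor $1/m$. Carry out every product of two variable quantities with error $m^{-4}$. Each entry of $A_n$ is then known with error $\mathcal O(m^{-4})$.

Let $E_n$ be the $1$-norm error in the computed $\ell_n$. As long as $E_{n+1}\le1$, all factors lie in a fixed interval, and the $\mathcal O(m^2)$ products of one step give
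\begin{equation*}
E_n\le(1+C/m)E_{n+1}+Cm^{-2},\qquad E_m=0 .
\end{equation*}
For large $m$, induction yields $E_n\le C/m\le1$ for all $n$. The $m$ steps use $\mathcal O(m^3\ln m)$ weights.
\end{IEEEproof}

\begin{rmk}
A network that is not linear in the state can be converted without retraining. Suppose that $\mathcal N(\bm\tau,X)$ is Lipschitz in $\bm\tau$ and differs from $\cU$ by at most $\epsilon_0$ for $\tau\in\cC$ and $\|X\|_\cX\le1$. Let $X_k$ be the nodal basis of the states in $\cX$ that are piecewise (bi)linear on the grid of step $1/m$. It has $\mathcal O(m^2)$ elements, each of norm $\mathcal O(m)$. Use the coefficients $\|X_k\|_\cX\,\mathcal N(\bm\tau,X_k/\|X_k\|_\cX)$ in \eqref{eq:NO}. By the sup norm bound of Lemma~\ref{lem:pred}, the accuracy is $C(1/m+m^3\epsilon_0)$. This is $\mathcal O(\epsilon_0^{1/4})$ for a suitable $m$.
\end{rmk}

\section{Global Exponential Stability under the Neural Operator}\label{sec:stab}

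We apply the controller
\begin{equation}\label{eq:ctrl}
\mu\dot U(t)=-U(t)+\hat\cU\big(\bm\tau+\bm e(t),X(t)\big)+d(t),\qquad U(0)=U_0,
\end{equation}
where $\bm e$ is bounded measurable noise in the delay samples and $d\in L^\infty_{\rm loc}$. Since $x(0,t)=U(t)$ is now the controller state, \eqref{eq:ctrl} is a sampled controller.

\begin{theorem}[Global exponential stability]\label{th:stab}
Let Assumptions~\ref{as:cf} and~\ref{as:tau} hold, and let $0<a<a^*(\tau)$ for all $\tau\in\cC$. Define $\cU$ with a cutoff from Lemma~\ref{lem:cut}. There are $\mu^*,\gamma^*>0$ with the following property. For each $\mu\in(0,\mu^*]$ and each state-linear NO of accuracy $\epsilon\le\gamma^*\mu$, there are $M,\nu>0$ such that the loop \eqref{eq:x}--\eqref{eq:u}, \eqref{eq:ctrl} satisfies
\begin{equation}\label{eq:main}
\|X(t)\|+|U(t)|\le M\e^{-at}\big(\|X_0\|+|U_0|\big)+M\|d\|_{L^\infty(0,t)},\qquad t\ge0,
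\end{equation}
for all $\tau\in\cC$, all initial data with $\|X_0\|<\infty$, and all noise with $\sup_t|\bm e(t)|\le\nu$.
\end{theorem}

Operators of the required accuracy exist by Theorem~\ref{th:approx}. Neither $\epsilon$ nor $\bm e$ leaves a residual term in \eqref{eq:main}.

\begin{IEEEproof}
Assume $\mu\le\min\{1,1/(2a)\}$ and $\nu\le1$. In this proof $C$ depends only on $c,f,\cC,a,\chi$, while $M$ may also depend on $\mu$ and on the NO. Let $T_1=\bar\tau+2$. For $t\le T_1$, \eqref{eq:main} follows from Lemma~\ref{lem:wp} by comparison with the zero solution. Fix $T\ge T_1$ and put
\begin{equation*}
N(s)=\|x(s,\cdot)\|_{a,(0,T+s)},\qquad\bar N=\sup_sN(s)<\infty,\qquad R=\|X_0\|+|U_0|+\|d\|_{a,(0,T)} .
\end{equation*}
We show that $\bar N\le MR$, with $M$ independent of $T$.

\textbf{Step 1: reduction to the control error.} By \eqref{eq:x},
\begin{equation*}
x(s,t)=y(t+1-s)-\int_s^1F(q,t+q-s)dq .
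\end{equation*}
By \eqref{eq:F} and \eqref{eq:u}, $\|F(q,\cdot)\|_{a,(0,T+q)}\le\bar f\int_q^1N+C(N(1)+R)$. Hence $N(s)\le C(N(1)+R)+\bar f\int_s^1N$, and Gronwall's inequality gives $\bar N\le C(N(1)+R)$. Next, \eqref{eq:target}, \eqref{eq:gain} and Minkowski's inequality give
\begin{equation*}
\|y\|_{a,(T_1,T+1)}\le\e^a\|U-W\|_{a,(\bar\tau+1,T)}+\bar\rho N(1).
\end{equation*}
Lemma~\ref{lem:wp} gives $\|y\|_{a,(0,T_1)}\le MR$. Since $\bar\rho<1$,
\begin{equation}\label{eq:step1}
\bar N\le C\|U-W\|_{a,(\bar\tau+1,T)}+MR .
\end{equation}

\textbf{Step 2: splitting the error.} Let $\phi(t)=\mu^{-1}\e^{-t/\mu}$ for $t>0$ and $\phi(t)=0$ otherwise. Convolution with $\phi$ has norm at most $(1-a\mu)^{-1}\le2$ for $\|\cdot\|_a$. Set
\begin{equation*}
\hat W(t)=\hat\cU(\bm\tau,X(t)),\qquad d_e(t)=\hat\cU(\bm\tau+\bm e(t),X(t))-\hat W(t),
\end{equation*}
and extend $\hat W,d,d_e$ by zero to $t<0$. Each sampled signal has norm at most $C(\bar N+R)$, so
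\begin{equation}\label{eq:noise}
\|\hat W\|_{a,(0,T)}\le M(\bar N+R),\qquad\|d_e\|_{a,(0,T)}\le M\nu(\bar N+R).
\end{equation}
Define $W_T$ on $\R$ by \eqref{eq:W}, with every $x(q,\cdot)$, including $y$, replaced by zero outside $(0,T+q)$. Then $W_T=W$ on $[\bar\tau,T]$ and $W_T=0$ for $t<-1$. Let $\vartheta(t)=\min\{1,(t-\bar\tau)_+\}$. Solving \eqref{eq:ctrl} gives $U-W=\Delta_0+\Delta_1+\Delta_2$ on $(\bar\tau+1,T)$, where
\begin{align*}
\Delta_0&=U_0\e^{-t/\mu}+\phi*\big[(1-\vartheta)(\hat W-W_T)+d+d_e\big],\\
\Delta_1&=\phi*W_T-W_T,\\
\Delta_2&=\phi*\big[\vartheta(\hat W-W)\big].
\end{align*}
The function $(1-\vartheta)(\hat W-W_T)$ is supported in $[-1,\bar\tau+1]$ and involves the solution on $[0,T_1]$ only. Lemma~\ref{lem:wp} and \eqref{eq:noise} therefore give
\begin{equation}\label{eq:D0}
\|\Delta_0\|_{a,(0,T)}\le MR+M\nu\bar N .
\end{equation}

\textbf{Step 3: the filtering error.} Let $\check x(q,\lambda)$ be the Laplace transform of the truncated signal $x(q,\cdot)$. The two-sided Laplace transform of $\Delta_1$ is
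\begin{equation*}
\frac{\mu\lambda}{1+\mu\lambda}\Big[\int_0^1\Big(\int_0^qf(s,q)\e^{\lambda s}ds\Big)\check x(q,\lambda)dq+\e^\lambda Q_\tau(\lambda)\check x(1,\lambda)\Big].
\end{equation*}
On the line $\operatorname{Re}\lambda=-a$ we have $|1+\mu\lambda|\ge1/2$, so the first factor has modulus at most $\min\{3,2\mu|\lambda|\}$. The inner integral and $Q_\tau$ are bounded on this line and tend to zero at infinity, uniformly in $q$ and $\tau$. For the former, integrate by parts; for the latter, use Lemma~\ref{lem:cut}. Plancherel's theorem and Minkowski's inequality give
\begin{equation}\label{eq:D1}
\|\Delta_1\|_a\le\varrho(\mu)\bar N,\qquad\lim_{\mu\to0}\varrho(\mu)=0,
\end{equation}
where the function $\varrho$ depends only on $c,f,\cC,a,\chi$.

\textbf{Step 4: the sampling error.} The state $X(t)$ need not belong to $\cX$, so we apply the accuracy bound to its averages in time. Let $\psi$ be supported in $[0,T]$ with $\|\psi\|_{-a}\le1$, and put
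\begin{equation*}
\Psi_1(t)=\int_t^\infty\phi(t'-t)\psi(t')dt',\qquad\Psi=\vartheta\Psi_1 .
\end{equation*}
Then $\|\Psi_1\|_{-a}\le2$ and $\Psi_1'=(\Psi_1-\psi)/\mu$. Hence $\Psi\in H_0^1(\bar\tau,T)$ and $\|\Psi\|_{-a}+\|\Psi'\|_{-a}\le7/\mu$.

Define $X^\Psi=(x^\Psi,u^\Psi)=\int\Psi(t)X(t)dt$. Since $\partial_sx=-\partial_tx+F$ in the sense of distributions,
\begin{equation*}
(x^\Psi)'(s)=\int\big[\Psi'(t)x(s,t)+\Psi(t)F(s,t)\big]dt,\qquad\|F(s,\cdot)\|_{a,(\bar\tau,T)}\le C\bar N .
\end{equation*}
Moreover $u^\Psi(s,r)=y^\Psi((1-r)\tau(s))$, where, for $0\le\theta\le\bar\tau$,
\begin{equation*}
y^\Psi(\theta)=\int\Psi(t)y(t-\theta)dt,\qquad(y^\Psi)'(\theta)=\int\Psi'(t)y(t-\theta)dt .
\end{equation*}
Thus $X^\Psi\in\cX$ and, by the Cauchy--Schwarz inequality, $\|X^\Psi\|_\cX\le C\bar N/\mu$.

By \eqref{eq:x}--\eqref{eq:u}, the bounded functions
\begin{equation*}
p(s,\theta)=\int\Psi(t)x(s,t+\theta)dt,\qquad b(s,\theta)=\int\Psi(t)y(t+\theta-\tau(s))dt
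\end{equation*}
solve \eqref{eq:p}--\eqref{eq:b} with the data $X^\Psi$. Uniqueness in Lemma~\ref{lem:pred} gives $\cU(\tau,X^\Psi)=\int\Psi W$. Linearity gives $\hat\cU(\bm\tau,X^\Psi)=\int\Psi\hat W$. Therefore
\begin{equation*}
\Big|\int\psi\Delta_2\,dt\Big|=\Big|\int\Psi(\hat W-W)dt\Big|\le\epsilon\|X^\Psi\|_\cX .
\end{equation*}
Taking the supremum over $\psi$, we obtain
\begin{equation}\label{eq:D2}
\|\Delta_2\|_{a,(0,T)}\le C(\epsilon/\mu)\bar N .
\end{equation}

\textbf{Step 5: conclusion.} Combining \eqref{eq:step1} and \eqref{eq:D0}--\eqref{eq:D2},
\begin{equation*}
\bar N\le\big[C\varrho(\mu)+C\epsilon/\mu+M\nu\big]\bar N+MR .
\end{equation*}
Choose $\mu^*$ and $\gamma^*$ so that each of the first two terms in the bracket is at most $1/4$. Once $\mu$ and the NO are fixed, choose $\nu$ with $M\nu\le1/4$. Then $\bar N\le MR$.

The elementary bounds \eqref{eq:A4} and \eqref{eq:A5}, with $U=x(0,\cdot)$, give $\|X(T)\|\le C\e^{-aT}\bar N$. By the Cauchy--Schwarz inequality and \eqref{eq:noise},
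\begin{equation*}
\e^{aT}|U(T)|\le|U_0|+\|\phi\|_a\|\hat W+d+d_e\|_{a,(0,T)}\le MR .
\end{equation*}
Finally, $\e^{-aT}\|d\|_{a,(0,T)}\le(2a)^{-1/2}\|d\|_{L^\infty(0,T)}$. This proves \eqref{eq:main}.
\end{IEEEproof}

\begin{rmk}\label{rmk:filter}
Without the filter, no accuracy guarantees stability. For $c=f=0$ we have $\cU=0$, and $\hat\cU=x(2/m)-x(1/m)$ has accuracy $1/m$. The unfiltered loop obeys $U(t)=U(t-2/m)-U(t-1/m)$. It has solutions that are multiplied by $-(1+\sqrt5)/2$ in each time step $1/m$.
\end{rmk}

\section{Sharpness of the Threshold}\label{sec:conv}

We first concentrate the resonant gain on finitely many intervals.

\begin{lemma}\label{lem:flat}
Let $k\ge1$ be an integer, let $\tau_0\in C^k[0,1]$ be positive, and let $\rho_a(\tau_0)>1$. Every $C^k$ neighborhood of $h_0=1-s+\tau_0$ contains a function $h_1$ that takes constant values $H_1,\dots,H_K$ on disjoint compact intervals $J_1,\dots,J_K\subset(0,1)$, with
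\begin{equation*}
\sum_{j=1}^K\Big|\int_{J_j}c(s)ds\Big|\e^{aH_j}>1 .
\end{equation*}
\end{lemma}

The proof is in Appendix~\ref{app:B}.

\begin{theorem}[Converse]\label{th:conv}
Let Assumption~\ref{as:cf} hold, let $k\ge1$ be an integer, and let $\tau_0\in C^k[0,1]$ be positive. Let $a>a^*(\tau_0)$ be real, and let $\mathcal S\subset[0,1]$ be countable. Every $C^k$ neighborhood of $\tau_0$ contains a positive delay $\tau$ with the following property. For every sampled controller with sensor coordinates in $\mathcal S$ and $d=0$, and for all $u_0$ and $\xi_0$ as in Lemma~\ref{lem:wp},
\begin{equation}\label{eq:blow}
\sup_{t\ge0}\e^{at}\|x(\cdot,t)\|_{L^2}=\infty
\end{equation}
for all $x_0$ in a dense $G_\delta$ subset of $L^2(0,1)$. If $\rho_0(\tau_0)>1$, one may take $a=0$.
\end{theorem}

The controller is chosen after $\tau$, so it may use exact knowledge of the delay.

\begin{IEEEproof}
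\textbf{Step 1: choice of the delay.} Take $h_1$, $J_j$ and $H_j$ from Lemma~\ref{lem:flat}, with $h_1-1+s$ positive and interior to the given neighborhood. Choose compact intervals $J_j'$ in the interior of $J_j$ such that $C_j=\int_{J_j'}c$ still satisfies $\sum_j|C_j|\e^{aH_j}>1$. Let $\varphi_j\in C^\infty$ equal $1$ on $J_j'$, vanish outside $J_j$, and be strictly monotone on the two intervals in between. For $\delta\in\R^K$ put
\begin{equation*}
h_\delta=h_1+\sum_j\delta_j\varphi_j,\qquad\tau_\delta=h_\delta-1+s,\qquad\theta_j=H_j+\delta_j .
\end{equation*}
For small $\delta$, the delay $\tau_\delta$ is positive, lies in the neighborhood, and satisfies
\begin{equation}\label{eq:supercrit}
\sum_j|C_j|\e^{a\theta_j}>1 .
\end{equation}
Let $\Theta_0$ be the countable set of values that $h_1$ takes on a subset of positive measure of $[0,1]\setminus\bigcup_jJ_j$. If all $\delta_j\ne0$, the values that $h_\delta$ takes on a set of positive measure form the set $\Theta=\Theta_0\cup\{\theta_1,\dots,\theta_K\}$. The lags through a controller are
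\begin{equation}\label{eq:lags}
\mathcal L=\{s,\ s+\theta:\ s\in\mathcal S\setminus\{0\},\ \theta\in\Theta\}\cup\{1+(1-r)\tau_\delta(s):\ s,r\in\mathcal S\}.
\end{equation}

Regard the elements of $\Theta\cup\mathcal L$ as affine functions of $\delta$. They generate a countable additive group, and each nonzero element of this group vanishes only on a null set. Fix a small $\delta$, with all $\delta_j\ne0$, at which no nonzero element vanishes. Set $\tau=\tau_\delta$ and $h=h_\delta$.

Evaluation at this $\delta$ identifies the group with a subgroup $\mathcal G$ of $\R$. Evaluation of the same affine functions at $-H=-(H_1,\dots,H_K)$ then defines an additive map $\operatorname{ex}:\mathcal G\to\R$, which we call the \emph{excess}. We claim that
\begin{equation}\label{eq:ex}
\operatorname{ex}(\theta_j)=0,\qquad\operatorname{ex}(\ell)>0\quad\text{for }\ell\in\Theta_0\cup\mathcal L .
\end{equation}
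This is immediate for $\theta_j$, for $\Theta_0$, and for the first set in \eqref{eq:lags}. For the second set, $h_{-H}=h_1(1-\sum_j\varphi_j)\ge0$, and the excess equals
\begin{equation*}
1-(1-r)(1-s)+(1-r)h_{-H}(s).
\end{equation*}
This is positive if $(s,r)\ne(0,0)$, and it equals $h_1(0)>0$ otherwise. By the choice of $\delta$, the numbers $\theta_j$ are rationally independent and do not belong to $\Theta_0$. In particular, $\int_{\{h=\theta_j\}}c=C_j$.

\textbf{Step 2: a short pulse.} Fix the controller, $u_0$ and $\xi_0$. By Lemma~\ref{lem:wp}, the set of $x_0$ for which the supremum in \eqref{eq:blow} is at most $B$ is closed. By Baire's theorem, it suffices to show that its interior is empty for each $B$. Suppose that it contains the closed ball of radius $\beta>0$ about some $x_0$.

Let $t_0=-1/2$ and $0<w<1/2$, and let $\zeta_w$ equal $(2w)^{-1/2}$ on $(t_0-w,t_0+w)$ and zero elsewhere. Compare the solutions that start from $x_0(s)+\beta\zeta_w(-s)$ and from $x_0(s)$. A tilde denotes their difference divided by $\beta$. Then
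\begin{equation}\label{eq:hyp}
\|\tilde x(\cdot,t)\|_{L^2}\le(2B/\beta)\e^{-at},
\end{equation}
and the left side of \eqref{eq:wp} is bounded uniformly in $w$ for each $T$.

Extend $\tilde U$, $\tilde y$ and $\tilde Y$ by zero to negative times. Put $\eta(t)=\tilde y(t+1)$ and $\tilde\zeta=\zeta_w+\tilde U$. Equations \eqref{eq:x}--\eqref{eq:sampled} give
\begin{align}
\eta(t)&=\tilde\zeta(t)+\int_0^1c(q)\eta(t-h(q))dq+\mathcal O(1),&&t\in\R,\label{eq:e1}\\
\tilde x(s,t)&=\tilde\zeta(t-s)+\int_0^sc(q)\eta(t-s-h(q))dq+\mathcal O(1),&&t>0,\label{eq:e2}\\
\tilde u(s,r,t)&=\eta\big(t-1-(1-r)\tau(s)\big),&&t>0,\\
|\tilde U(t)|&\le C|\tilde Y(t)|+\mathcal O(1),&&t\in\R.\label{eq:e4}
\end{align}
The terms $\mathcal O(1)$ are controlled by $\|\tilde X\|+|\tilde\xi|$. They are therefore bounded on bounded time intervals, uniformly in $w$.

\textbf{Step 3: where the pulse can reappear.} Write $[v]_t=\|v\|_{L^2(t-w,t+w)}$. Call $t$ \emph{active} if $[\tilde\zeta]_t+[\eta]_t$ does not tend to zero as $w\to0$. No $t<-1$ is active. The terms $\mathcal O(1)$ contribute $\mathcal O(\sqrt w)$ to each window.

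Let $\pi$ be the image under $h$ of Lebesgue measure on $\{q:h(q)\notin\Theta\}$. It is finite and has no atoms. By the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation*}
\int_{\{h\notin\Theta\}}[\eta]_{t-h(q)}dq\le\Big(\int[\eta]_{t-\theta}^2\,\pi(d\theta)\Big)^{1/2}\le\|\eta\|_{L^2(-1,t+1)}\sup_{|I|=2w}\pi(I)^{1/2}\longrightarrow0,
\end{equation*}
where $I$ ranges over intervals. The remaining part of the integral in \eqref{eq:e1} is a sum over $\theta\in\Theta$ with summable coefficients. By dominated convergence, the terms with $t-\theta$ inactive contribute $o(1)$ in total. Hence, in $L^2(t-w,t+w)$,
\begin{equation}\label{eq:window}
\eta=\zeta_w+\tilde U+\sum_{\theta\in\Theta,\ t-\theta\text{ active}}\Big(\int_{\{h=\theta\}}c\Big)\eta(\cdot-\theta)+o(1).
\end{equation}
The same argument applied to \eqref{eq:e2}--\eqref{eq:e4} shows that
\begin{equation}\label{eq:quiet}
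[\tilde U]_t\to0\quad\text{unless $t-\ell$ is active for some $\ell\in\mathcal L'$},
\end{equation}
where $\mathcal L'\subset\mathcal L$ consists of the lags that belong to the finitely many sensors in use.

Thus every active $t\ne t_0$ has an active predecessor $t-\ell$ with $\ell\in\Theta\cup\mathcal L'$. These lags have a positive lower bound, so a chain of predecessors must reach $t_0$. By \eqref{eq:ex},
\begin{equation}\label{eq:active}
t\text{ active}\quad\Longrightarrow\quad t-t_0\in\mathcal G\ \text{ and }\ \operatorname{ex}(t-t_0)\ge0 .
\end{equation}

\textbf{Step 4: echoes that the controller cannot reach.} For $n\in\mathbb Z^K$ let $t_n=t_0+\sum_jn_j\theta_j$. Then $\operatorname{ex}(t_n-t_0)=0$, and $t_n\ne t_0$ for $n\ne0$. By \eqref{eq:ex} and \eqref{eq:active}, $t_n-\ell$ is inactive for every $\ell\in\Theta_0\cup\mathcal L$. In particular $[\tilde U]_{t_n}\to0$ by \eqref{eq:quiet}. Put $\alpha_n^w=(2w)^{-1/2}\int_{t_n-w}^{t_n+w}\eta$. Integrating \eqref{eq:window} gives
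\begin{equation*}
\alpha_n^w=\mathbf 1_{\{n=0\}}+\sum_jC_j\alpha^w_{n-\iota_j}+o(1),
\end{equation*}
where $\iota_j$ is the $j$th unit vector. If $t_n<-1$, then $\alpha_n^w=0$ for small $w$. Induction on $t_n$, in steps of $\min_j\theta_j$, shows that $\alpha_n^w\to\alpha_n$. Here $\alpha_n=0$ if some $n_j<0$, and otherwise
\begin{equation*}
\alpha_n=\frac{(n_1+\dots+n_K)!}{n_1!\cdots n_K!}\,C_1^{n_1}\cdots C_K^{n_K}.
\end{equation*}

Let all $n_j\ge0$ and put $T=t_n+1-w>0$. For $0<\theta<2w$, \eqref{eq:x} gives
\begin{equation*}
\tilde y(T+\theta)=\tilde x(1-\theta,T)+\int_0^\theta\tilde F(1-\theta+\sigma,T+\sigma)d\sigma .
\end{equation*}
By \eqref{eq:wp}, it follows that $|\alpha_n^w|\le[\eta]_{t_n}\le\|\tilde x(\cdot,T)\|_{L^2}+\mathcal O(\sqrt w)$. Letting $w\to0$ and using \eqref{eq:hyp}, we get $|\alpha_n|\e^{a(t_n+1)}\le2B/\beta$. Summing over $n_1+\dots+n_K=L$ yields
\begin{equation*}
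\e^{a/2}\Big(\sum_j|C_j|\e^{a\theta_j}\Big)^L\le\frac{2B}{\beta}(L+1)^K\qquad\text{for all }L\ge1 .
\end{equation*}
This contradicts \eqref{eq:supercrit}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let Assumption~\ref{as:cf} hold, let $\tau_0\in C^2[0,1]$ be positive, and let $a>0$.
\begin{enumerate}
\item If $a<a^*(\tau_0)$, one controller \eqref{eq:ctrl} with a ReLU branch network achieves \eqref{eq:main} for all delays in some $C^2$ ball about $\tau_0$.
\item If $a>a^*(\tau_0)$, sampled controllers with a common set of sensors cannot achieve $\|x(\cdot,t)\|_{L^2}=\mathcal O(\e^{-at})$ for all $x_0$ and all delays in such a ball, even if $\Phi_0$ and $\Phi_1$ depend on the delay.
\end{enumerate}
A common positive decay rate on some $C^2$ ball about $\tau_0$ is therefore attainable by these controllers if and only if $\int_{Z(\tau_0)}|c(s)|ds<1$.
\end{corollary}

\begin{IEEEproof}
The proof of Lemma~\ref{lem:cut} shows that $\{\rho_a<1\}$ is open in $C^1$. The $C^1$ closure of a small $C^2$ ball about $\tau_0$ lies in this set, consists of positive functions, and is compact by the Arzel\`a--Ascoli theorem. Theorems~\ref{th:approx} and~\ref{th:stab} give the first claim, and Theorem~\ref{th:conv} gives the second. Finally, $a^*(\tau_0)>0$ exactly when $\rho_0(\tau_0)<1$.
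\end{IEEEproof}

\section{Examples}\label{sec:ex}

We evaluate the threshold for the plant simulated in \cite{QHZK}, which has $c(s)=20(1-s)$. The kernel $f$ does not affect $a^*$.

\emph{Nonresonant delays.} A $C^2$-bounded family on which $\tau$ and $1-\tau'$ have positive lower bounds has a compact $C^1$ closure without resonant points. Theorem~\ref{th:stab} applies at every rate, with $\chi\equiv1$. The same holds for every $C^1$-compact family of positive real-analytic delays that contains no function $s+\text{const}$, since $Z(\tau)$ is then finite. For instance, $\tau(s)=0.3+0.2\sin(20s)$ is covered, although it is not in $\mathcal D$.

\emph{A resonant section.} For $0<\ell\le1$ let $\tau_\ell(s)=3+s+(1-\ell-s)_+^3$. Then $Z(\tau_\ell)=[1-\ell,1]$ and $h=4$ on this interval, so
\begin{equation*}
\rho_a(\tau_\ell)=10\ell^2\e^{4a},\qquad a^*(\tau_\ell)=-\tfrac14\ln(10\ell^2).
\end{equation*}
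By Corollary~\ref{cor}, a neighborhood of $\tau_\ell$ can be stabilized at a common rate exactly when $\ell<1/\sqrt{10}$.

\emph{Failure of practical stability.} The delay $\tau_1=3+s$ is the member $\mathcal A_2=\Gamma_2=1$ of the family $3+\mathcal A_2\cos(\Gamma_2\cos^{-1}s)$ used for training in \cite{QHZK}. It has $\rho_0=10$. All nearby $C^2$ delays exceed $1$ and hence belong to $\mathcal D$. Apply Theorem~\ref{th:conv} with $k=2$, $a=0$ and $\mathcal S=\mathbb Q\cap[0,1]$. We obtain one delay in $\mathcal D$ for which every DeepONet with Lipschitz activations, of any size and on any uniform grid, has unbounded trajectories from zero history and arbitrarily small $\|x_0\|_{L^2}$. Here the sample $x(0,t)=U(t)$ is either omitted or eliminated by a Lipschitz solution of the algebraic loop it creates.

The estimate of \cite[Th.~2]{QHZK} therefore cannot hold on all of $\mathcal D$. Its proof uses the approximation bound along the whole trajectory. That bound is available on a compact set of states, and an $L^2$ estimate does not keep the trajectory in such a set. Requiring $\tau'<1$ on all of $[0,1]$ would exclude this example, but not the one in Remark~\ref{rmk:filter}.

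\section{Conclusion}\label{sec:concl}

The recirculation gain on the set where $\tau'=1$ decides which decay rates sampled feedback can guarantee near a given delay. For positive rates below $a^*$, a filtered state-linear neural operator gives global exponential stability on a whole $C^1$-compact family, and its size is polynomial in $1/\epsilon$ on $C^2$-bounded families. Above $a^*$, an arbitrarily small change of the delay defeats all sampled controllers with sensors in a prescribed countable set. The endpoint $a=a^*$ is left open. The size bound concerns the existence of a network and says nothing about its training. Controllers with infinite-dimensional memory, or with sensors placed freely according to the exact delay, are outside the converse.

\appendices
\section{Proofs of Lemmas \ref{lem:wp}, \ref{lem:cut} and \ref{lem:pred}}\label{app:A}
\renewcommand{\theequation}{A.\arabic{equation}}
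\setcounter{equation}{0}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:wp}]
For $\gamma\ge1$, let $|v|_\gamma$ be the $L^2$ norm of $\e^{-\gamma t}v$ over $0<t<T$ and over any free spatial variables. A square integrable triple $(U,\dot\xi,F)$ determines $x$, $u$ and $\xi$ through \eqref{eq:x}, \eqref{eq:u} and integration. This dependence is jointly linear in the triple and the initial data, and
\begin{align}
|x(s,\cdot)|_\gamma&\le\|X_0\|+\e^{-\gamma s}|U|_\gamma+(2\gamma)^{-1/2}|F|_\gamma,\label{eq:A1}\\
|u(s,r,\cdot)|_\gamma&\le\bar\tau^{1/2}\|X_0\|+|x(1,\cdot)|_\gamma,\\
|\xi|_\gamma&\le|\xi_0|+\gamma^{-1}|\dot\xi|_\gamma .\label{eq:A3}
\end{align}
The right sides of \eqref{eq:F} and \eqref{eq:sampled} then define a new triple. As $\gamma\to\infty$, the factor $\e^{-\gamma s}$ tends to zero at $s=1$, at each sensor of $x$, and in $L^2(0,1)$. The map on triples is therefore a contraction for large $\gamma$. Its fixed point is the unique solution on $(0,T)$, and by \eqref{eq:A1}--\eqref{eq:A3} it is Lipschitz in $(X_0,\xi_0,d)$. Directly from \eqref{eq:x} and \eqref{eq:u},
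\begin{align}
\|x(\cdot,t)\|_{L^2}&\le\|\zeta\|_{L^2(t-1,t)}+\|F\|_{L^2((0,1)\times((t-1)_+,t))},\label{eq:A4}\\
\|u(s,\cdot,t)\|_{L^2}&\le\mathbf 1_{\{t<\bar\tau\}}\|X_0\|+\underline\tau^{-1/2}\|y\|_{L^2((t-\bar\tau)_+,t)} .\label{eq:A5}
\end{align}
Also $|\xi(t)|\le|\xi_0|+\sqrt T\|\dot\xi\|_{L^2(0,T)}$. These bounds and \eqref{eq:A1}, applied to differences, give \eqref{eq:wp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cut}]
The functionals $r_\kappa(\tau)=\int_0^1|c|(1-\chi_\kappa(\tau'))\e^{ah}ds$ are continuous on $C^1$ and decrease to $\rho_a(\tau)$ as $\kappa\downarrow0$. The open sets $\{r_\kappa<1\}$ thus increase to $\{\rho_a<1\}$. One of them contains the compact set $\cC$, and \eqref{eq:gain} follows.

For any $\kappa>0$, write $c\,\chi_\kappa(\tau')=v_\tau h'$, where $v_\tau=c\,\chi_\kappa(\tau')/(\tau'-1)$ is taken to be zero on $Z(\tau)$. The function $v\mapsto\chi_\kappa(v)/(v-1)$ is Lipschitz, so $\{v_\tau:\tau\in\cC\}$ is compact in $C[0,1]$. Given $\sigma>0$, choose finitely many $v_l\in C^1[0,1]$ such that each $v_\tau$ is within $\sigma$ of one of them. Since $h'\e^{-\lambda h}=-(\e^{-\lambda h})'/\lambda$, integration by parts gives
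\begin{equation*}
|Q_\tau(\lambda)|\le C\sigma+C|\lambda|^{-1}\max_l\|v_l\|_{C^1},\qquad\operatorname{Re}\lambda=-a,
\end{equation*}
with $C$ independent of $\sigma$ and $\tau$. This proves the uniform decay.

If $\rho_0=0$ on $\cC$, then $r_\kappa\to0$ uniformly on $\cC$ by Dini's theorem. The functions $Q_\tau$ for $\chi\equiv1$ and for $\chi_\kappa$ differ by at most $r_\kappa(\tau)$ on the line. Hence the decay holds for $\chi\equiv1$ as well, and in that case $\bar\rho=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pred}]
Iterate \eqref{eq:p}--\eqref{eq:b} from $p^0(s,\theta)=x(s-\theta)$. If two functions differ by at most $D(\theta)$ at times up to $\theta$, their images differ by at most $(\bar f+\bar c)\int_0^\theta D$. This gives uniqueness, uniform convergence, and the bound $C\|X\|_\infty$ for all iterates $p^n$ and the corresponding $G^n$ and $b^n$.

Let $L_n(\theta)$ be the Lipschitz constant of $p^n$ on the part of the triangle with times up to $\theta$. The arguments of $u$ and $p$ in \eqref{eq:b} are Lipschitz in $(s,\theta)$, uniformly on $\cC$. Hence $G^n(\cdot,\theta)$ has Lipschitz constant at most $C(\|X\|_\cX+L_n(\theta))$. Taking difference quotients of \eqref{eq:p} in the coordinates $(s-\theta,\theta)$ gives
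\begin{equation*}
L_{n+1}(\theta)\le C\|X\|_\cX+C\int_0^\theta L_n(\sigma)d\sigma .
\end{equation*}
By induction, $L_n(\theta)\le C\e^{C\theta}\|X\|_\cX$. This bound passes to $p$, and then to $b$ and $G$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:flat}}\label{app:B}

\begin{IEEEproof}
Let $Z'$ be the set of accumulation points of $Z(\tau_0)=\{h_0'=0\}$. It is compact and differs from $Z(\tau_0)$ by a countable set. By repeated use of Rolle's theorem, $h_0',\dots,h_0^{(k)}$ vanish on $Z'$. Taylor's formula then gives $h_0^{(j)}=o(\sigma^{k-j})$ for $1\le j\le k$, uniformly on the $3\sigma$-neighborhood of $Z'$, as $\sigma\to0$.

Mollify the indicator function of the $2\sigma$-neighborhood of $Z'$ in $\R$. This gives a function $\vartheta_\sigma$ that equals $1$ on the open $\sigma$-neighborhood $O_\sigma$, vanishes outside the $3\sigma$-neighborhood, and satisfies $|\vartheta_\sigma^{(l)}|\le C\sigma^{-l}$ for $l\le k$. By the Leibniz rule, $\vartheta_\sigma h_0'\to0$ in $C^{k-1}$. Hence
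\begin{equation*}
h_1(s)=h_0(s)-\int_0^s\vartheta_\sigma(q)h_0'(q)dq
\end{equation*}
tends to $h_0$ in $C^k$, and $h_1'=0$ on $O_\sigma\cap[0,1]$.

Let $O=O_\sigma\cap\{s\in(0,1):c(s)\ne0\}$. For small $\sigma$ we have $\int_O|c|\e^{ah_1}\ge\int_{Z'}|c|\e^{ah_1}>1$. On each of the countably many components of the open set $O$, the function $h_1$ is constant and $c$ has one sign. Sufficiently large compact subintervals of finitely many of these components have the required property.
\end{IEEEproof}

\end{document}
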